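\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{mathtools}

\newcommand*{\defeq}{\vcentcolon=}
\newcommand{\bb}[1]{\mathbf{#1}}

\begin{document}

\begin{frontmatter}

\title{Solution of the exact Daum--Huang flow equation by the product rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact Daum--Huang filter performs the Bayesian update by moving particles
along a linear differential equation with time-varying coefficients. For a
scalar measurement, T\"or\H{o} and B\'ecsi solved this equation using a
commutativity argument, a matrix exponential, and five integrals for the
inhomogeneous part. This paper proves their result without any of these
steps. The flow matrix satisfies $\bb{A}'=2\bb{A}^2$, and this turns the
inhomogeneous term, in its original factored form, into an instance of the
product rule. One further differentiation gives the state transition matrix.
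The proof covers every state dimension, initial state and subinterval of
$[0,1]$, and it carries over to vector measurements.
\end{abstract}

\begin{keyword}
Particle flow \sep Exact flow \sep Log-homotopy \sep Closed-form solution
\sep Resolvent identity
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

A recursive state estimator has to turn a prior distribution into a posterior
whenever a measurement arrives. The Kalman filter does so exactly for linear
Gaussian models \cite{kalman}. Particle filters handle general models by
weighting samples \cite{gordon}, but an informative measurement can leave
almost all of the weight on a few of them. Daum and Huang proposed to move the
samples instead, along a homotopy from the prior to the posterior
\cite{daum2007}. Their exact flow \cite{daum2010} describes the motion by a
linear ordinary differential equation, which is usually integrated
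numerically.

T\"or\H{o} and B\'ecsi \cite{toro} solved this equation for a scalar
measurement. They prove that the values of the flow matrix commute, integrate
it, and evaluate the exponential of a rank-one matrix. The inhomogeneous term
is then expanded into five summands, each of which is integrated against the
state transition matrix.

The closest other work is that of Bunch and Godsill \cite{bunch}. They write a
Gaussian flow in terms of the mean $\bb{m}_\lambda$ and covariance
$\bb{P}_\lambda$ of the intermediate densities. Without diffusion, their
Theorem~3.4 gives its solution as
\begin{equation} \label{eq:BG}
    \bb{x}_\lambda = \bb{m}_\lambda
    + \left(\bb{P}_\lambda\bb{P}_{\lambda_0}^{-1}\right)^{1/2}
      (\bb{x}_{\lambda_0}-\bb{m}_{\lambda_0}) \, .
\end{equation}
They note that a derivation by a matrix integrating factor is long, and that
the formula can be verified by substitution. To reach the result of
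\cite{toro} along this route, one has to differentiate the moments and the
principal matrix square root, convert the drift to the Daum--Huang form, and
evaluate the root. The relation between the Daum--Huang coefficients and the
intermediate densities is treated in \cite{yi}.

Splitting a particle into a mean and a deviation, as in \eqref{eq:BG}, is
standard in ensemble Kalman filtering \cite{bergemann,taghvaei}. For a scalar
measurement, the factor acting on the deviation is that of Potter's
square-root update \cite{potter} and of the ensemble square-root filter
\cite{whitaker}. Particle flow solutions that avoid stiff integration are also
the subject of a report by Crouse \cite{crouse}, whose full text was not
available for comparison.

The present paper keeps the splitting in \eqref{eq:BG} and claims no new
solution formula. Its contribution is a shorter proof, which works directly on
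the coefficients given by Daum and Huang. The main observation is that a
particular solution can be read off from the inhomogeneous term before that
term is expanded. The proof needs no integral, matrix exponential, matrix
square root, matrix inversion lemma or property of Gaussian densities, and it
uses none of the results cited above.

Section~\ref{sec:flow} states the problem, and Section~\ref{sec:general}
derives the identity behind the proof. Section~\ref{sec:sol} solves the
equation and recovers the five-term formula of \cite{toro}.
Section~\ref{sec:app} covers multi-step updates and vector measurements, and
Section~\ref{sec:conc} concludes.

\section{The particle flow equations} \label{sec:flow}

Let the prior have mean $\bar{\bb{x}}\in\mathbb{R}^{n_x}$ and covariance
$\bb{P}$. Let $\bb{z}\in\mathbb{R}^{n_z}$ be a measurement with measurement
matrix $\bb{H}\in\mathbb{R}^{n_z\times n_x}$ and noise covariance $\bb{R}$.
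Both covariances are symmetric positive definite. Put
\begin{equation}
    \bb{S}(\lambda) \defeq \lambda\bb{H}\bb{P}\bb{H}^\top+\bb{R} \, , \qquad
    \bb{w} \defeq \bb{P}\bb{H}^\top\bb{R}^{-1}\bb{z} \, .
\end{equation}
With a prime denoting the derivative in the homotopy parameter
$\lambda\in[0,1]$, the exact flow is
\begin{equation} \label{eq:flow}
    \bb{x}' = \bb{A}\bb{x}+\bb{b} \, ,
\end{equation}
where
\begin{align}
    \bb{A}(\lambda) &= -\tfrac12\,\bb{P}\bb{H}^\top\bb{S}(\lambda)^{-1}\bb{H}
      \, , \label{eq:A} \\
    \bb{b}(\lambda) &= (\bb{I}+2\lambda\bb{A})
      \bigl((\bb{I}+\lambda\bb{A})\bb{w}+\bb{A}\bar{\bb{x}}\bigr) \, .
      \label{eq:b}
\end{align}
The matrix $\bb{S}(\lambda)$ is positive definite on $[0,1]$, so $\bb{A}$ and
$\bb{b}$ are smooth there.

The problem solved in \cite{toro} is to express $\bb{x}(\lambda)$ in closed
form through $\bb{x}(\lambda_0)$ when $n_z=1$ and $\bb{H}\neq\bb{0}$. The
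dimension $n_x$, the points $\lambda_0,\lambda\in[0,1]$, and the values of
$\bb{x}(\lambda_0)$, $\bar{\bb{x}}$ and $\bb{z}$ are arbitrary.

\section{General properties of the flow matrix} \label{sec:general}

For any $n_z$ and any $\lambda,\tau\in[0,1]$,
\begin{align*}
    \bb{S}(\lambda)^{-1}-\bb{S}(\tau)^{-1}
    &= \bb{S}(\lambda)^{-1}\bigl(\bb{S}(\tau)-\bb{S}(\lambda)\bigr)
       \bb{S}(\tau)^{-1} \\
    &= -(\lambda-\tau)\,\bb{S}(\lambda)^{-1}\bb{H}\bb{P}\bb{H}^\top
       \bb{S}(\tau)^{-1} \, .
\end{align*}
Multiplying by $-\frac12\bb{P}\bb{H}^\top$ on the left and by $\bb{H}$ on the
right gives a form of the classical resolvent identity,
\begin{equation} \label{eq:resolvent}
    \bb{A}(\lambda)-\bb{A}(\tau)
    = 2(\lambda-\tau)\,\bb{A}(\lambda)\bb{A}(\tau) \, .
\end{equation}
Dividing by $\lambda-\tau$ and letting $\tau\to\lambda$, we obtain
\begin{equation} \label{eq:riccati}
    \bb{A}' = 2\bb{A}^2 \, .
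\end{equation}

Exchanging $\lambda$ and $\tau$ in \eqref{eq:resolvent} also shows that
$\bb{A}(\lambda)\bb{A}(\tau)=\bb{A}(\tau)\bb{A}(\lambda)$. This is the
commutativity result of \cite[Section~3]{toro}, although it will not be needed
below.

\section{Solution for a scalar measurement} \label{sec:sol}

Let $n_z=1$ and $\bb{H}\neq\bb{0}$. In the notation of \cite{toro},
\begin{equation*}
    \bb{M}\defeq\bb{P}\bb{H}^\top\bb{H} \, , \quad
    p\defeq\bb{H}\bb{P}\bb{H}^\top>0 \, , \quad
    r\defeq\bb{R}>0 \, , \quad
    k(\lambda)\defeq\lambda p+r \, ,
\end{equation*}
so that $\bb{A}=-\bb{M}/(2k)$ and $\bb{M}^2=p\bb{M}$. Fix $\lambda_0$ and
define
\begin{equation} \label{eq:Phi}
    \bb{\Phi}(\lambda,\lambda_0) \defeq \bb{I}+(\rho-1)\frac{\bb{M}}{p} \, ,
    \qquad \rho\defeq\sqrt{\frac{k(\lambda_0)}{k(\lambda)}} \, .
\end{equation}
The matrix $\bb{M}/p$ is a projection. Since $\bb{\Phi}$ fixes its kernel and
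scales its range by $\rho>0$, the matrix $\bb{\Phi}$ is invertible. From
$\rho'=-p\rho/(2k)$ and $\bb{M}\bb{\Phi}=\rho\bb{M}$ we get
\begin{equation} \label{eq:hom}
    \bb{\Phi}' = -\frac{\rho\bb{M}}{2k} = \bb{A}\bb{\Phi} \, , \qquad
    \bb{\Phi}(\lambda_0,\lambda_0)=\bb{I} \, .
\end{equation}

\subsection{Inhomogeneous part} \label{sec:inhom}

This step holds for every $n_z$. With
\begin{equation*}
    \bb{T}\defeq\bb{I}+2\lambda\bb{A} \, , \qquad
    \bb{u}\defeq\bar{\bb{x}}+\lambda\bb{w} \, ,
\end{equation*}
the definition \eqref{eq:b} reads $\bb{b}=\bb{T}(\bb{A}\bb{u}+\bb{u}')$. By
\eqref{eq:riccati},
\begin{equation*}
    \bb{T}' = 2\bb{A}+4\lambda\bb{A}^2 = \bb{A}\bb{T}+\bb{T}\bb{A} \, .
\end{equation*}
The product rule now shows that $\bb{m}\defeq\bb{T}\bb{u}$ is a solution of the
flow equation:
\begin{equation} \label{eq:part}
    \bb{m}' = \bb{A}\bb{T}\bb{u}+\bb{T}(\bb{A}\bb{u}+\bb{u}')
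            = \bb{A}\bb{m}+\bb{b} \, .
\end{equation}

\subsection{Solution along the homotopy} \label{sec:full}

As $\bb{\Phi}$ is invertible, any differentiable function $\bb{x}$ can be
written as $\bb{x}=\bb{m}+\bb{\Phi}\bb{c}$ with $\bb{c}$ differentiable.
Equations \eqref{eq:hom} and \eqref{eq:part} give
$\bb{x}'-\bb{A}\bb{x}-\bb{b}=\bb{\Phi}\bb{c}'$, so $\bb{x}$ solves
\eqref{eq:flow} exactly when $\bb{c}$ is constant. Evaluating the constant at
$\lambda_0$ completes the proof of the main result.

\medskip\noindent\textbf{Theorem.}
\emph{Let $n_z=1$ and $\bb{H}\neq\bb{0}$. For every $\lambda_0\in[0,1]$ and
every initial state $\bb{x}(\lambda_0)$, the flow equation \eqref{eq:flow} has
exactly one solution on $[0,1]$, namely
\begin{equation} \label{eq:solution}
    \bb{x}(\lambda) = \bb{m}(\lambda)
    +\bb{\Phi}(\lambda,\lambda_0)
     \bigl(\bb{x}(\lambda_0)-\bb{m}(\lambda_0)\bigr) \, ,
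\end{equation}
where $\bb{m}(\lambda)=(\bb{I}+2\lambda\bb{A}(\lambda))
(\bar{\bb{x}}+\lambda\bb{w})$ and $\bb{\Phi}$ is given by \eqref{eq:Phi}.}

\subsection{The five-term form} \label{sec:five}

The solution is now complete, and this subsection only translates it into the
form stated in \cite{toro}. That form is
\begin{equation} \label{eq:five}
    \bb{x}(\lambda)=\bb{\Phi}(\lambda,\lambda_0)\bb{x}(\lambda_0)
    +\sum_{i=0}^{4}\bb{\Psi}_i(\lambda,\lambda_0) \, ,
\end{equation}
whose terms can be written as
$\bb{\Psi}_i=\bb{F}_i(\lambda)-\rho\,\bb{F}_i(\lambda_0)$ with\footnote{This
corrects a misprint in the arXiv text of \cite{toro}. The last line of the
computation of $\bb{\Psi}_2$ there has $+\rho\,\bb{F}_2(\lambda_0)$, while the
preceding line has the minus sign, which is needed for $\bb{\Psi}_2$ to vanish
at $\lambda=\lambda_0$. The misprint recurs in the specialization to
$\lambda_0=0$, $\lambda=1$, where the exponents in the denominators of
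$\bb{\Psi}_4$ should also read $+1/2$.}
\begin{gather*}
    \bb{F}_0=\frac{2k}{3p}\,\bb{w} \, , \qquad
    \bb{F}_1=-\frac{1}{p}\,\bb{M}\bar{\bb{x}} \, , \qquad
    \bb{F}_2=\frac{2r-p\lambda}{p}\,\bb{w} \, , \\
    \bb{F}_3=\frac{p\lambda+2r}{pk}\,\bb{M}\bar{\bb{x}} \, , \qquad
    \bb{F}_4=\frac{p^2\lambda^2-4pr\lambda-8r^2}{3pk}\,\bb{w} \, .
\end{gather*}
Because $2k^2+3k(2r-p\lambda)+p^2\lambda^2-4pr\lambda-8r^2=3pr\lambda$, their
sum is
\begin{equation*}
    \bb{F}\defeq\sum_{i=0}^4\bb{F}_i
    = \frac{r\lambda}{k}\,\bb{w}+\frac{r}{pk}\,\bb{M}\bar{\bb{x}} \, .
\end{equation*}
On the other hand, $\bb{T}=\bb{I}-\lambda\bb{M}/k$ and $\bb{M}\bb{w}=p\bb{w}$
give
\begin{equation} \label{eq:m}
    \bb{m} = \bar{\bb{x}}-\frac{\lambda}{k}\,\bb{M}\bar{\bb{x}}
             +\frac{r\lambda}{k}\,\bb{w}
           = \bb{F}+\Bigl(\bb{I}-\frac{\bb{M}}{p}\Bigr)\bar{\bb{x}} \, .
\end{equation}
The vector $\bb{F}$ lies in the range of $\bb{M}$, which $\bb{\Phi}$ scales by
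$\rho$. The last term is a constant vector in the kernel of $\bb{M}$, which
$\bb{\Phi}$ fixes. Hence
\begin{equation*}
    \bb{m}(\lambda)-\bb{\Phi}(\lambda,\lambda_0)\bb{m}(\lambda_0)
    = \bb{F}(\lambda)-\rho\,\bb{F}(\lambda_0)
    = \sum_{i=0}^4\bb{\Psi}_i(\lambda,\lambda_0) \, ,
\end{equation*}
and \eqref{eq:five} is identical to \eqref{eq:solution}.

\section{Application} \label{sec:app}

\subsection{One-step and multi-step updates}

For computation, use \eqref{eq:m} and
$k(\lambda)-k(\lambda_0)=p(\lambda-\lambda_0)$ to write
\begin{align}
    \bb{m}(\lambda) &= \bar{\bb{x}}
      +\frac{\lambda}{k(\lambda)}\,\bb{P}\bb{H}^\top
       (\bb{z}-\bb{H}\bar{\bb{x}}) \, , \label{eq:mcomp} \\
    \bb{\Phi}(\lambda,\lambda_0) &= \bb{I}
      -\frac{(\lambda-\lambda_0)\,\bb{P}\bb{H}^\top\bb{H}}
            {k(\lambda)+\sqrt{k(\lambda)k(\lambda_0)}} \, . \label{eq:Phicomp}
\end{align}
These expressions do not divide by $p$. They remain correct for
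$\bb{H}=\bb{0}$, when $\bb{A}$ and $\bb{b}$ vanish and the particles stay at
rest. For the whole interval they give
\begin{equation}
    \bb{x}(1) = \bar{\bb{x}}
    +\frac{\bb{P}\bb{H}^\top(\bb{z}-\bb{H}\bar{\bb{x}})}{p+r}
    +\biggl(\bb{I}-\frac{\bb{P}\bb{H}^\top\bb{H}}{p+r+\sqrt{r(p+r)}}\biggr)
     \bigl(\bb{x}(0)-\bar{\bb{x}}\bigr) \, .
\end{equation}
This is the Kalman update of the mean together with the square-root update of
the deviation \cite{potter,whitaker}.

The $N$-step filter of \cite{toro} partitions $[0,1]$ and linearizes a
nonlinear measurement function anew on each subinterval. Since $\lambda_0$ and
all the data in the theorem are arbitrary, each substep is given by
\eqref{eq:solution}, with \eqref{eq:mcomp} and \eqref{eq:Phicomp} evaluated
from the data of that subinterval.

\subsection{Vector measurements}

In the proof of the theorem, only the construction of $\bb{\Phi}$ used
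$n_z=1$. For general $n_z$, let $\bb{U}$ be an orthogonal matrix of
eigenvectors of $\bb{R}^{-1/2}\bb{H}\bb{P}\bb{H}^\top\bb{R}^{-1/2}$, with
eigenvalues $p_i\geq0$. Then $\bb{V}\defeq\bb{U}^\top\bb{R}^{-1/2}$ satisfies
$\bb{V}\bb{S}\bb{V}^\top=\operatorname{diag}(k_i)$, where
$k_i(\lambda)\defeq\lambda p_i+1$. Let $\bb{h}_i$ be the rows of $\bb{V}\bb{H}$
and put $\bb{M}_i\defeq\bb{P}\bb{h}_i^\top\bb{h}_i$. Since
$\bb{S}^{-1}=\bb{V}^\top\operatorname{diag}(1/k_i)\bb{V}$ and
$\bb{h}_i\bb{P}\bb{h}_j^\top=\delta_{ij}p_i$, we have
\begin{equation*}
    \bb{A}=-\sum_i\frac{\bb{M}_i}{2k_i} \, , \qquad
    \bb{M}_i\bb{M}_j=\delta_{ij}\,p_i\bb{M}_i \, .
\end{equation*}
Indices with $p_i=0$ have $\bb{h}_i=\bb{0}$ and are omitted. Define
\begin{equation} \label{eq:Phivec}
    \bb{\Phi}(\lambda,\lambda_0)\defeq
    \bb{I}+\sum_i(\rho_i-1)\frac{\bb{M}_i}{p_i} \, , \qquad
    \rho_i\defeq\sqrt{\frac{k_i(\lambda_0)}{k_i(\lambda)}} \, .
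\end{equation}
This matrix equals $\bb{I}$ at $\lambda_0$, and replacing each $\rho_i$ by
$1/\rho_i$ gives its inverse. From $\bb{M}_i\bb{\Phi}=\rho_i\bb{M}_i$ we get
$\bb{\Phi}'=-\sum_i\rho_i\bb{M}_i/(2k_i)=\bb{A}\bb{\Phi}$.
Sections~\ref{sec:inhom} and~\ref{sec:full} therefore apply unchanged, and
\eqref{eq:solution} with \eqref{eq:Phivec} is the unique solution for any $n_z$
and any rank of $\bb{H}$.\footnote{The resulting formula is a spectral form of
\eqref{eq:BG} and is not claimed as new. I also recall a closed form for vector
measurements, based on an eigendecomposition, in later work by Csuzdi, B\'ecsi
and T\"or\H{o}, but I have not been able to confirm that reference.}

\section{Conclusion} \label{sec:conc}

The analytic solution of the exact flow follows from three short computations:
the identity \eqref{eq:riccati}, the derivative \eqref{eq:hom}, and the product
rule \eqref{eq:part}. The five integrals of \cite{toro} come from expanding
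$\bb{b}$, and their sum is
$\bb{m}(\lambda)-\bb{\Phi}(\lambda,\lambda_0)\bb{m}(\lambda_0)$. The
inhomogeneous part takes up most of the original derivation, whereas here it
takes two lines, which are the same for every measurement dimension.

As in \cite{toro}, the solution is exact while the measurement matrix is held
fixed. For a nonlinear measurement function, the error caused by linearizing on
each subinterval remains and is not addressed here.

\end{document}
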